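# Joint Learning and Control in Queueing Networks with Unknown Utilities: Sharp Regret Uniformly in the Load

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dispatchers route jobs to parallel servers for $T$ time slots without knowing the arrival rates, the service rates or the mean utilities of the jobs. Regret is measured against a policy that knows the utilities and all future arrivals and services. Fu and Modiano achieved regret $O(\log^5T\log\log T)$ when the static linear program has a unique, non-degenerate optimum. Their constant diverges as the rates approach degeneracy.

We remove both conditions and give a policy with regret
$$O\big(\delta^{-1}\log(1+\delta\sqrt T)\big),$$
uniformly over all rates bounded away from zero. Here $\delta$ is the distance, capped at one, from the rates to an explicit set of codimension at least two. The regret is therefore $O(\log T)$ under the earlier conditions. It remains $O(\log T)$, with a bounded constant, as the rates pass through any degenerate point at positive distance from this set, and it is always $O(\sqrt T)$. We prove a minimax lower bound that matches jointly in $\delta$ and $T$, even for policies that know every parameter.

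## 1 INTRODUCTION

In a bipartite queueing network, each job that reaches a dispatcher must be sent at once to a compatible server, where it waits for service. Its completion yields a random utility whose mean depends on the dispatcher and the server. A controller that does not know these means, or the rates, has to learn them from delayed feedback while keeping the valuable servers busy.

Fu and Modiano [1] formulated this problem and obtained regret $O(\log^5T\log\log T)$. They assume that the static linear program has a unique optimum (their Condition 1) whose basic variables are at least some $\Delta_2>0$ (part of their Condition 2). They ask whether a polylogarithmic lower bound holds.

The second condition excludes natural operating points. When a group of servers is sized to match the demand it is best suited for, $\Delta_2$ is zero or close to it. A guarantee for each fixed instance says little here, because its constant may exceed $\sqrt T$ at the horizon of interest. We therefore seek the dependence of regret on the rates and the horizon together.

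We make three contributions. First, we construct a control policy whose regret on *every* input sequence is at most a constant times one plus the burstiness of that sequence. It applies whenever each critically loaded part of the network has a single source from which it should draw work. Second, we combine it with a learning algorithm and obtain regret $O(\Psi_T(\delta))$, where
$$\Psi_T(\delta)=\frac{\ln(1+\delta\sqrt T)}{\delta},\qquad \Psi_T(0)=\sqrt T,$$
and the *margin* $\delta$ is the distance to the rates at which this property can fail. The margin is at least of order $\Delta_2$, and it can equal one when $\Delta_2=0$. In particular, the question of [1] has a negative answer. Third, we show that $\Psi_T(\delta)$ is the exact minimax order over instances with margin at least $\delta$.

Sections 2 and 3 give the model and the structure of the linear program. Section 4 compares our results with earlier work. Section 5 treats control, Section 6 learning, and Section 7 lower bounds. Section 8 concludes, and the appendices contain the proofs.

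## 2 MODEL AND PROBLEM FORMULATION

We use the model of [1]. The node set $\mathcal V$ consists of dispatchers $u_1,\dots,u_N$ and servers $s_1,\dots,s_M$, joined by a set $\mathcal L$ of links. Put $J=N+M$.

In slot $t$, dispatcher $n$ receives $a_n(t)$ jobs and immediately routes or discards each of them. Server $m$ then offers $c_m(t)$ service *tokens*. A token completes one queued job, and unused tokens are lost. As in [1], queued jobs may also be discarded.

The *input* $b(t)\in\mathbb R^{\mathcal V}$ has coordinates $a_n(t)$ and $-c_m(t)$. The counts lie in $\{0,\dots,C\}$, and the inputs are independent over time. Their common mean $b$ has coordinates $\lambda_n$ and $-\mu_m$, with $\lambda_n,\mu_m\ge b_{\min}>0$. A *rate vector* is any vector that is positive on dispatchers and negative on servers.

Jobs completed on link $e$ yield i.i.d. utilities of mean $v_e\ge0$, independent of everything else. Their centered moment generating function is at most $e^{\sigma^2x^2/2}$. The tail condition in [1] implies this with an absolute constant $\sigma$. An admissible policy knows the graph, $C$, $\sigma$ and $T$. It observes the inputs as they occur and the utilities of completed jobs.

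Let $U$ be the sum of $v_e$ over the jobs completed by slot $T$. Let $H$ be the maximum weight of a matching of jobs to compatible tokens of the same or a later slot. The benchmark of [1] knows $v$ and the entire input, so it collects exactly $H$. The regret is
$$R=\mathbb E[H-U],$$
and $H\ge U$ on every sample path.

**Notation.** Norms are maximum norms. We write $\beta_S=\sum_{i\in S}\beta_i$ for a set $S$ of nodes, and $z[I]=\sum_{t\in I}z(t)$ for an interval $I$ of slots. Unless stated otherwise, constants may depend on $J,C,\sigma,b_{\min}$ and $v$. They do not otherwise depend on the rates, nor on the input distributions or $T$.

## 3 PRELIMINARIES

### 3.1 The Static Linear Program

Add a node $0$, a discard arc $(n,0)$ for each dispatcher, and an idleness arc $(0,m)$ for each server. These arcs have utility zero. Links are directed from dispatchers to servers. There are at most $J^2$ arcs in total.

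For a vector $f$ on the arcs, let $(\partial f)_i$ be outflow minus inflow at $i\in\mathcal V$. Let $\mathbf 1_i$ be the unit vector of $i$, with $\mathbf 1_0=0$. The static program is
$$\mathcal P(v,\beta):\qquad OPT(\beta)=\max\{v\cdot f:\ \partial f=\beta,\ f\ge0\}.$$
The program in [1] has no discard arcs. Since jobs can be left unserved, its value bounds the benchmark only when it equals $OPT(b)$. We therefore read the conditions of [1] as conditions on $\mathcal P$.

A *price* is a vector $p\in\mathbb R^{\mathcal V}$, extended by $p_0=0$. The *slack* of arc $e=(i,j)$ is $w_e(p)=p_i-p_j-v_e$, and $p$ is *feasible* if $w(p)\ge0$. For all $f$ and $p$,
$$p\cdot\partial f=v\cdot f+w(p)\cdot f.\tag{1}$$
By duality, $OPT(\beta)$ is the minimum of $\beta\cdot p$ over feasible prices with $\|p\|\le\|v\|$. Hence $OPT$ is Lipschitz. The benchmark has a similar description.

**Proposition 1.** *For every input, $H$ is the minimum of $\sum_tb(t)\cdot p(t)$ over coordinatewise nonincreasing sequences of feasible prices. The minimum is attained with $\|p(t)\|\le\|v\|$.*

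### 3.2 Structure of the Optimal Solutions

Fix any $v\in\mathbb R^{\mathcal L}$ and a rate vector $\beta$. Let
$$g(\beta)=\min\{|\beta_S|:\ S\subseteq\mathcal V,\ \beta_S\ne0\}.$$
An arc is *essential* if some optimal solution uses it. Let $E$ be the set of essential arcs. The connected components $P_0,\dots,P_K$ of $(\mathcal V\cup\{0\},E)$ are the *pools*, with $0\in P_0$. The pools $k\ge1$ are *critical*. They satisfy $\beta_{P_k}=0$, so each contains a dispatcher and a server.

We identify simple paths and cycles, which may traverse arcs in either direction, with their signed incidence vectors. A *transfer* from node $i$ to node $j$ is a vector $y$ with $\partial y=\mathbf 1_i-\mathbf 1_j$ and $y_e\ge0$ for $e\notin E$. A *route* is a transfer that is a simple path. Let $\phi(i,j)$ be the largest value $v\cdot y$ of a transfer, and call a route *best* if it attains this value. Define
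$$d(i,j)=\phi(i,0)-\phi(i,j)-\phi(j,0).$$
This is the utility lost by moving a unit of work from $i$ to $j$ before disposing of it.

**Proposition 2.**

*(a) Some optimal solution $r$ has $r_e\ge g(\beta)/J^2$ for all $e\in E$.*

*(b) Best routes exist between all nodes. Every arc $e=(i,j)$ has $\phi(i,j)\ge v_e$, with equality if $e\in E$.*

*(c) The function $d$ is nonnegative, obeys the triangle inequality, and depends only on the pools of its arguments. For pools $l\ne k$, we have $d(k,k)=d(k,0)=0$ and $d(l,k)+d(k,l)>0$.*

**Definition 1.** A pool $l\ne k$ is a *supplier* of a critical pool $k$ if $d(l,k)<d(l,j)+d(j,k)$ for every pool $j\notin\{l,k\}$. The pair $(v,\beta)$ is *conflict-free* if every critical pool $k$ has exactly one supplier, denoted $k^\uparrow$.

**Example.** The *N-network* has three links, with $v_{11}=v_{22}=2$ and $v_{12}=1$. If $\lambda_1=\mu_1$ and $\lambda_2=\mu_2$, the critical pools are $\{u_1,s_1\}$ and $\{u_2,s_2\}$, with $d(0,1)=d(0,2)=2$ and $d(1,2)=1$. Both pool 0 and pool 1 supply pool 2. When $s_2$ runs out of work, it can idle or take a job of $u_1$. The better choice depends on whether $s_1$ will run out of work later.

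**Proposition 3.** *Every critical pool has a supplier. If $(v,\beta)$ is conflict-free, the map $k\mapsto k^\uparrow$ defines a tree rooted at $0$. In that case, let $x$ satisfy*
$$x_0=0,\qquad 0\le x_k\le x_{k^\uparrow}+d(k^\uparrow,k)\quad(k\ge1).\tag{2}$$
*Then $p_i=\phi(i,0)+x_k$, for $i\in P_k$, is a feasible price with zero slack on $E$.*

Utilities affect this structure only through the signs of cycles. We say that $v$ *refines* $\tilde v$, written $\tilde v\preceq v$, if $\tilde v\cdot\zeta>0$ implies $v\cdot\zeta>0$ for every cycle $\zeta$.

**Proposition 4.** *Let $\tilde v\preceq v$.*

*(a) Let $\mathcal Y$ be defined by prescribing $\partial y$ and requiring $y_e\ge0$ on some set of arcs. Every maximizer $y$ of $v$ over $\mathcal Y$ maximizes $\tilde v$. If $y'$ maximizes $\tilde v$ but not $v$, the support of $y-y'$ contains a cycle $\zeta$ with $\tilde v\cdot\zeta=0<v\cdot\zeta$.*

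*(b) If $(\tilde v,\beta)$ and $(v,\beta)$ have the same essential arcs, every supplier under $\tilde v$ is a supplier under $v$.*

### 3.3 The Margin of the Network Statistics

**Definition 2.** Let $\mathcal B(v)$ be the set of rate vectors $\beta$ such that $(v',\beta)$ fails to be conflict-free for some $v'\succeq v$. The *margin* of the instance is $\delta=\min\{1,\operatorname{dist}(b,\mathcal B(v))\}$.

Call $v$ *tie-free* if no cycle has value zero. Almost every $v$ is tie-free. For such $v$, Proposition 4 shows that it suffices to take $v'=v$ in Definition 2.

**Proposition 5.**

*(a) The set $\mathcal B(v)$ lies in a finite union of subspaces of codimension two. It is empty if $N=1$ or $M=1$.*

*(b) If $\mathcal P(v,b)$ has a unique optimum with $J$ positive coordinates, all at least $\Delta_2$, then $\delta\ge\min\{1,\Delta_2/J\}$.*

Propositions 1–5 are proved in **Appendix A**.

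## 4 OVERVIEW AND DISCUSSION OF RESULTS

### 4.1 Overview of Results

Our main result, Theorem 2, is that a single admissible policy has $R=O(\Psi_T(\delta))$. With Proposition 5 it gives the following comparison.

| Instances | Fu and Modiano [1] | This paper |
|---|---|---|
| Unique non-degenerate optimum | $O(\log^5T\log\log T)$ | $O(\log T)$ |
| Degenerate or multiple optima, fixed $\delta>0$ | not covered | $O(\log T)$ |
| One dispatcher, supremum over rates | not covered | $O(\log T)$ |
| Any network, supremum over rates | not covered | $O(\sqrt T)$ |

The policy does not try to identify the optimal basis, which takes about $\Delta_2^{-2}$ slots near degeneracy. It rounds the estimated rates *onto* a nearby degenerate vector. It then runs a control policy that is nearly optimal on all sides of that vector (Theorem 1).

Theorem 3 shows that the function $\Psi_T$ cannot be improved. Proposition 6 shows that, for tie-free utilities, no point of $\mathcal B(v)$ can be omitted.

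### 4.2 Discussion

*4.2.1 Learning Utilities in Queues.* Besides [1], Fu and Modiano studied a single dispatcher [2]. Van Kempen et al. [3] consider a continuous-time model in which the feasible region is given and the servers are kept below capacity. They prove regret $O(\log^{2+\eta}T)$ for every $\eta>0$, and an $\Omega(\log T)$ lower bound. Their policy does not need the horizon, whereas ours and that of [1] do. These results concern fixed instances.

*4.2.2 Dynamic Matching and Resource Allocation.* With known rewards, dynamic matching has bounded regret under a general position condition [4–6]. The bounds grow as the general position gap closes. For allocation of a fixed initial inventory, bounded regret needs no such condition [7].

Queued jobs resemble inventory that is replenished over time. For online linear programming with replenishment, observed rewards and finite support, Chen et al. [8] prove $O(\log T)$ regret under non-degeneracy and $\Omega(\sqrt T)$ on one degenerate instance. That example is the closest precedent for Proposition 6. Theorems 2 and 3 determine the transition between the two orders in our model, with unknown utilities.

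*4.2.3 Heavy Traffic and Borrowed Tools.* Reducing a network to workloads by treating basic activities as reversible is due to Harrison and Van Mieghem [9]. Pesic and Williams [10] give graphical conditions for solving the resulting Brownian problem, which are close in spirit to Definition 1. Logarithmic safety stocks for the N-network appear in Bell and Williams [11].

Our measure of burstiness follows Cruz [12]. We also use cumulative tracking as in [13], confidence radii of the form in [14], and the elimination principle of trying every alternative until it is refuted [15].

## 5 THE DRAW-AND-RELEASE POLICY

The Draw-and-Release (DR) policy takes a conflict-free pair $(v,\beta)$ and a tolerance $\epsilon>0$. It computes a fractional *plan* $f(t)$, which may be negative in individual slots, and makes the actual routing follow the cumulative plan.

### 5.1 Hubs and Transfers

Take $r$ from Proposition 2(a). Let the *hub* $o_k$ be the lowest-numbered server of critical pool $k$, and let $o_0=0$. For each $i\in\mathcal V$, fix a path $\chi^i$ within $E$ from $i$ to the hub of its pool.

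Let $\tau_k^+$ be the average of all best routes from $o_{k^\uparrow}$ to $o_k$. Let $\tau_k^-$ be the average of all best routes from $o_k$ to $0$.

### 5.2 The Control Policy

**Algorithm 1: the DR policy.** Start with workloads $W_k(0)=0$.

**Planning.** After slot $t$, process the critical pools, each before its supplier:

1. Put $\eta_k(t)=b_{P_k}(t)-\sum_{j:\,j^\uparrow=k}D_j^+(t)$ and $\tilde W=W_k(t-1)+\eta_k(t)$.
2. *Draw* $D_k^+(t)=(-\tilde W)^+$ if pool $k$ has never released a positive amount. Otherwise put $D_k^+(t)=0$.
3. *Release* $D_k^-(t)=(\tilde W-J\epsilon(T-t))^+$.
4. Put $W_k(t)=\tilde W+D_k^+(t)-D_k^-(t)$.

The plan for slot $t$ is
$$f(t)=r+\sum_{i\in\mathcal V}(b_i(t)-\beta_i)\chi^i+\sum_{k\ge1}\big(D_k^+(t)\tau_k^++D_k^-(t)\tau_k^-\big).\tag{3}$$

**Routing.** Each dispatcher *tracks* the plan. It places each job on the outgoing arc, possibly the discard arc, with the largest deficit. The deficit of an arc is its cumulative plan through the previous slot minus the number of jobs placed on it so far.

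**Scheduling.** Each server keeps one queue per link and gives successive tokens to its nonempty queues in cyclic order.

With $Z(t)=\sum_kW_k(t)\mathbf 1_{o_k}$, equation (3) and $\beta_{P_k}=0$ give
$$\partial f(t)=b(t)-Z(t)+Z(t-1).\tag{4}$$

### 5.3 Analysis

Define the *burstiness* of the input by
$$h(\beta,\epsilon)=\max_I\Big(\big\|b[I]-|I|\beta\big\|-\epsilon|I|\Big),$$
where $I$ ranges over all intervals of slots, including the empty one.

**Theorem 1.** *Let $(v,\beta)$ be conflict-free and let $0<\epsilon\le g(\beta)/(3J^4)$. For every input sequence, the DR policy satisfies*
$$H-U\le\sum_tb(t)\cdot p(t)-U\le A\,(1+h(\beta,\epsilon))$$
*for some nonincreasing feasible prices with $\|p(t)\|\le A$ and $\beta\cdot p(t)=OPT(\beta)$. The constant $A$ depends only on $J$, $C$ and $\|v\|$.*

The theorem makes no probabilistic assumption, and the optimal basis of the actual input may change over time.

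The proof, in **Appendix B**, has two parts. Prices constructed backwards in time show that the plan is nearly optimal in hindsight. The base flow $r$ dominates the corrections in (3) over long intervals, so the plan can be followed with error proportional to the burstiness.

## 6 LEARNING ALGORITHM AND THE JOINT POLICY

### 6.1 Learning the Signs of Cycles

Let $\hat v_e$ be the mean of the $n_e$ utilities observed on link $e$, with $\hat v_e=0$ if $n_e=0$. Put $\operatorname{rad}(n)=2\sigma\sqrt{\ln T/n}$ and $\operatorname{rad}(0)=\infty$. A cycle $\zeta$ becomes *resolved* at the end of the first slot in which
$$|\hat v\cdot\zeta|>\sum_{\text{links }e\text{ of }\zeta}\operatorname{rad}(n_e).$$
The sign of $\hat v\cdot\zeta$ is then recorded permanently.

A utility vector is *consistent* if it has the recorded sign on every resolved cycle. A *design* is a consistent vector that vanishes on every unresolved cycle. Thus a design treats all undecided comparisons as ties. To *explore* means that each dispatcher sends its jobs to its links in cyclic order.

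### 6.2 The Test-and-Commit DR Policy

For each $j\ge0$ with $t_j=2^j<T$, define
$$\hat b^j=\frac{b[1,t_j]}{t_j},\qquad \rho_j=C\sqrt{\frac{\ln(eT/t_j)}{t_j}}.$$
Scheduling is always as in Algorithm 1.

**Algorithm 2: the TC-DR policy.** Discard the jobs of slot 1. At the end of each slot $t_j$, until a commitment is made, empty the queues and do the following.

1. **Test.** Look for a rate vector $\beta$ with $\|\beta-\hat b^j\|\le2\rho_j$ and $g(\beta)\ge12J^4\rho_j$, such that $(v',\beta)$ is conflict-free for every consistent $v'$. If one exists, *commit* to it with $\epsilon=4\rho_j$ for the rest of the horizon.
2. **Stage $j$.** Otherwise, compute an optimum $\hat r$ of $\mathcal P(\hat v,\hat b^j)$. The stage consists of slots $t_j+1,\dots,\min\{2t_j,T\}$. Explore in its first $\lceil t_j\rho_j\rceil$ slots. In any remaining slots, track the plan that equals $\hat r$ on the links and satisfies $\partial f(t)=b(t)$, starting from zero deficits.

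**After commitment.** An *epoch* is a maximal run of slots that begin with the same set of resolved cycles. At the start of each epoch:

- If a design $\tilde v$ exists, run DR for $(\tilde v,\beta)$ with zero initial deficits. Keep the workloads and the release history if the previous design had the same essential arcs. Otherwise start them afresh.
- If no design exists, explore throughout the epoch. Continue to compute the plan of the previous design, if there is one.

Every design is consistent at the time of commitment, so the test guarantees that DR is defined for it.

### 6.3 Analysis of TC-DR

**Theorem 2.** *There is a constant $A$, depending only on $J,C,\sigma,b_{\min}$ and $v$, such that for all rates and all $T\ge2$ the TC-DR policy has*
$$R\le A\,\Psi_T(\delta).$$

The proof is in **Appendix C**. Stage $j$ costs $O(t_j\rho_j)$ in expectation, and so does committing at time $t_j$. Once $\rho_j$ falls below $\delta$ and the utilities have been learned, the test is likely to succeed within a bounded number of stages. At that point $t_j\rho_j=O(\Psi_T(\delta))$.

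If the policy commits before the utilities are learned, it uses all apparently tied alternatives. A true tie costs nothing, and a false tie is exposed by the jobs that it misroutes.

## 7 LOWER BOUNDS

A *non-anticipating* policy may know $v$ and all distributions, but not future inputs.

**Theorem 3.** *There are absolute constants $c,T_0>0$ with the following property. For every $T\ge T_0$ and $\delta\in[0,1/4]$, some instance of the N-network with $C=2$, rates in $[1,2]$ and margin at least $\delta$ forces $R\ge c\,\Psi_T(\delta)$ for every non-anticipating policy.*

The proof is in **Appendix D**. It takes rates at which the network as a whole is critically loaded while $u_1$ has a surplus of order $\delta$. A safety stock of size $S$ eventually wastes about $S$ tokens. A smaller stock lets the better server starve, at a cost of about $\sqrt T e^{-O(\delta S)}$. Balancing the two costs gives $\Psi_T(\delta)$.

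The next result holds in every network and is proved in **Appendix E**.

**Proposition 6.** *Suppose $(v,b)$ is not conflict-free. Let the inputs be i.i.d., with independent coordinates of positive variance. Then every non-anticipating policy has $R\ge c\sqrt T$ for all large $T$, where $c>0$ depends on the instance.*

## 8 CONCLUSION

The minimax regret of joint learning and control over instances with margin at least $\delta$ has order $\delta^{-1}\log(1+\delta\sqrt T)$. Logarithmic regret requires neither uniqueness nor non-degeneracy of the optimum.

The result has some limits. The lower bound is minimax, so particular instances of small margin may be easier. For tied utilities, $\mathcal B(v)$ may be larger than necessary. The constant in Theorem 2 and the computation in the policy grow at least exponentially with the network size in our treatment. Finally, unlike the policy of [1], ours may keep long queues in critical pools, and the effect of a delay constraint remains to be determined.

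## A PROOFS OF PROPOSITIONS 1–5

We use the flow decomposition theorem [16] in the following form. If $\partial y=0$, then $y$ is a nonnegative combination of cycles, each agreeing in sign with $y$ on its arcs. If $\partial y=\mathbf 1_i-\mathbf 1_j$, then $y$ is such a combination plus a convex combination of simple paths from $i$ to $j$ that also agree in sign with $y$.

**Proof of Proposition 1.** By duality for bipartite matching, $H$ is the minimum of
$$\sum_{n,t}a_n(t)\alpha_n(t)+\sum_{m,t}c_m(t)\gamma_m(t)$$
over $\alpha,\gamma\ge0$ with $\alpha_n(t)+\gamma_m(t')\ge v_{nm}$ for all links and all $t\le t'$. A nonincreasing sequence of feasible prices gives such a pair through $\alpha_n=p_n$ and $\gamma_m=-p_m$.

Conversely, given $\alpha$ and $\gamma$, put
$$p_n(t)=\min\Big\{\|v\|,\min_{s\le t}\alpha_n(s)\Big\},\qquad p_m(t)=-\min\Big\{\|v\|,\min_{s\ge t}\gamma_m(s)\Big\}.$$
These prices are feasible and nonincreasing, and their cost is no larger. □

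**Proof of Proposition 2.** (a) The support of an extreme point is a forest. Removing an arc splits its tree into two parts, and at least one part $S$ avoids node $0$. The flow on that arc is $|\beta_S|\ge g(\beta)$. For each $e\in E$, choose an optimal extreme point that uses $e$, and let $r$ be their average.

(b) Suppose $\partial y=0$ and $y\ge0$ outside $E$. Then $r+\theta y$ is feasible for small $\theta>0$, so
$$v\cdot y\le0,\quad\text{with equality if and only if $y$ vanishes outside }E.\tag{5}$$
Indeed, equality makes $r+\theta y$ optimal. For the converse, apply the inequality to $-y$.

Transfers through node $0$ exist between any two nodes, because each critical pool has a dispatcher and a server. Flow decomposition and (5) show that a route attains $\phi(i,j)$.

A sum of consecutive transfers is a transfer, so $\phi(i,k)\ge\phi(i,j)+\phi(j,k)$. By (5), $\phi(i,i)=0$ and $\phi(i,j)+\phi(j,i)\le0$, with equality exactly when $i$ and $j$ share a pool. An arc $e=(i,j)$ is a route, so $\phi(i,j)\ge v_e$. If $e\in E$, then also $\phi(j,i)\ge-v_e$, which forces equality.

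(c) The claims follow from these facts, the identity $d(i,j)+d(j,i)=-\phi(i,j)-\phi(j,i)$, and
$$d(i,j)+d(j,k)-d(i,k)=\phi(i,k)-\phi(i,j)-\phi(j,k).\tag{6}$$
In particular, $d$ vanishes within each pool, so by the triangle inequality it depends only on pools. □

**Proof of Proposition 3.** For pools $l\ne k$, take a chain $l=k_0,\dots,k_q=k$ of distinct pools with $\sum_id(k_{i-1},k_i)=d(l,k)$ and $q$ as large as possible.

If $k_i\ne0$, then $k_{i-1}$ supplies $k_i$. Otherwise another pool could be inserted between them without changing the length. By maximality, that pool already lies on the chain. The new chain then contains a closed subchain, which has positive length by Proposition 2(c). Deleting it contradicts the triangle inequality.

Taking $l=0$ proves the first two claims. If $x$ satisfies (2), every step of a maximal chain has $x_{k_i}-x_{k_{i-1}}\le d(k_{i-1},k_i)$, including a step into pool $0$. Hence $x_k-x_l\le d(l,k)$ for all pools. For an arc $e=(i,j)$ with $i\in P_l$ and $j\in P_k$,
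$$w_e(p)=\big(d(l,k)+x_l-x_k\big)+\big(\phi(i,j)-v_e\big)\ge0.$$
Both terms vanish when $e\in E$. □

**Proof of Proposition 4.** (a) For $y'\in\mathcal Y$, decompose $y-y'=\sum_i\theta_i\zeta_i$ with $\theta_i>0$. The vectors $y-\theta_i\zeta_i$ and $y'+\theta_i\zeta_i$ lie coordinatewise between $y$ and $y'$, so they belong to $\mathcal Y$.

Optimality of $y$ gives $v\cdot\zeta_i\ge0$, and hence $\tilde v\cdot\zeta_i\ge0$. Thus $\tilde v\cdot y\ge\tilde v\cdot y'$. If $y'$ also maximizes $\tilde v$, all $\tilde v\cdot\zeta_i$ vanish. If it does not maximize $v$, some $v\cdot\zeta_i$ is positive.

(b) Suppose $d(l,j)+d(j,k)=d(l,k)$ under $v$, and represent each pool by one node. By (6), best routes from $l$ to $j$ and from $j$ to $k$ add up to a $v$-maximal transfer. By (a), all three transfers are $\tilde v$-maximal. The same equality therefore holds under $\tilde v$. □

**Proof of Proposition 5.** (a) Of two suppliers, at least one is critical. So a conflict requires two critical pools. These are disjoint nonempty sets $S,S'$ with $\beta_S=\beta_{S'}=0$, and each contains a dispatcher and a server.

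(b) The support of the optimum is a spanning tree of $\mathcal V\cup\{0\}$. The price with zero slack on this tree has positive slack on all other arcs. Otherwise, pushing flow around a fundamental cycle would give a different solution that is at least as good.

If $\|\beta-b\|<\Delta_2/J$, the tree flows $\pm\beta_S$ remain positive. The tree then carries the unique optimum for $(v,\beta)$, and by Proposition 4(a) also for every refinement of $v$. There are no critical pools, so $\beta\notin\mathcal B(v)$. □

## B PROOF OF THEOREM 1

In this appendix, constants depend only on $J$, $C$ and $\|v\|$. Write $h=h(\beta,\epsilon)$.

For later use, Lemmas 1 and 2 allow $\tau_k^\pm$ to be arbitrary averages of routes with the prescribed endpoints. These averages, and the choices of $r$ and $\chi^i$, may vary from slot to slot. None of this affects the workloads. The *loss* of a transfer $\tau$ from $i$ to $j$ is $\phi(i,j)-v\cdot\tau$.

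**Lemma 1.** *We have $W_k(t)\ge-Jh$ and $W_k(T)\le0$. For $e\notin E$, $f_e(t)\ge0$. For $e\in E$ and every interval $I$,*
$$f_e[I]\ge J^2(\epsilon|I|-2h).$$

*Proof.* Put $\psi(I)=\epsilon|I|+h$. Let $\nu_k\le J$ be the number of nodes in pool $k$ and its descendants. We show, by induction from the leaves, that for all $I$,
$$\eta_k[I]\ge-\nu_k\psi(I),\qquad D_k^+[I]\le\nu_k\psi(I).$$
The first inequality follows from $\beta_{P_k}=0$ and the second inequality for the children of $k$.

For the second, let $I$ start at $s+1$, and let $t$ be its last slot with a positive draw. No release has occurred by $t$, so $W_k(s)\ge0$ and
$$0=W_k(t)=W_k(s)+\eta_k[s+1,t]+D_k^+[I].$$
This completes the induction.

Next let $t_1$ and $t_2$ be the first and last slots of $I$ with a positive release. There are no draws from $t_1$ on. Also $W_k(t_1-1)\le J\epsilon(T-t_1+1)$ and $W_k(t_2)=J\epsilon(T-t_2)$. Since $\eta_k(t)\le b_{P_k}(t)$,
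$$D_k^-[I]\le J\epsilon|I|+\eta_k[t_1,t_2]\le2J\psi(I).$$

Before the first release, $W_k\ge0$. Afterwards, let $s\le t$ be the latest slot with a release. Then
$$W_k(t)=J\epsilon(T-s)+\eta_k[s+1,t]\ge-Jh.$$
The release rule gives $W_k(T)\le0$.

Outside $E$, every term of (3) is nonnegative. On $E$, routes have entries in $[-1,1]$, and $K\le J/2$. Therefore
$$f_e[I]\ge r_e|I|-(J+3JK)\psi(I)\ge3J^2\epsilon|I|-2J^2\psi(I).\qquad\square$$

**Lemma 2.** *There are nonincreasing feasible prices $p(t)=O(1)$ with $\beta\cdot p(t)=OPT(\beta)$ and*
$$\sum_t\big(b(t)\cdot p(t)-v\cdot f(t)\big)\le O(h)+\sum_{t,k,\pm}D_k^\pm(t)\operatorname{loss}(\tau_k^\pm).$$

*Proof.* Put $x(T+1)=0$ and $x_0(t)=0$. Going backwards in time, and treating suppliers first, define
$$x_k(t)=\begin{cases}x_{k^\uparrow}(t)+d(k^\uparrow,k)&\text{if }D_k^+(t)>0,\\ x_k(t+1)&\text{otherwise.}\end{cases}$$
Suppose $x(t+1)$ satisfies (2) and $x_{k^\uparrow}(t)\ge x_{k^\uparrow}(t+1)$. In both cases,
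$$x_k(t+1)\le x_k(t)\le x_{k^\uparrow}(t)+d(k^\uparrow,k).$$
By induction, $x(t)$ is nonincreasing and satisfies (2). Let $p(t)$ be the corresponding price from Proposition 3. It is bounded, and (1) applied to $r$ gives $\beta\cdot p(t)=OPT(\beta)$.

By (1), (4) and summation by parts, the sum to be bounded equals
$$\sum_tw(p(t))\cdot f(t)+\sum_{t,k}W_k(t)\big(x_k(t)-x_k(t+1)\big)+Z(T)\cdot p(T+1).$$
The last term is $O(h)$ by Lemma 1. The middle term vanishes, because $x_k$ changes only at a draw, and then $W_k(t)=0$.

In the first term, essential arcs have zero slack, so only the transfers in (3) contribute. A transfer $\tau$ from $o_l$ to $o_k$ has
$$w(p(t))\cdot\tau=d(l,k)+x_l(t)-x_k(t)+\operatorname{loss}(\tau).$$
For a draw, the first three terms cancel by construction. If pool $k$ releases in slot $t$, it draws in no slot from $t$ on, so $x_k(t)=0$. Since $d(k,0)=0$, only the loss remains for a release as well. □

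Let $y_e(t)$ be the number of jobs placed on arc $e$ in slot $t$. In the next two lemmas, $f$ is any plan on an interval that satisfies (4), with $Z$ supported on the servers. We assume $f_e[I]\ge-h'$ for all arcs and all subintervals $I$.

**Lemma 3.** *Tracking from zero deficits gives $|y_e[I]-f_e[I]|\le2M(h'+C)$ for all links and subintervals.*

*Proof.* Let $Y_e(t)$ and $F_e(t)$ be the cumulative placements and plan. By (4), the deficits at a dispatcher sum to zero at the start of each slot. When a job is placed, they sum to at least $1-C$, so the largest is at least $1-C$.

If the last placement on $e$ up to slot $t$ occurred in slot $s$, then
$$Y_e(t)\le F_e(s-1)+C\le F_e(t)+h'+C.$$
The final bound also holds if there was no placement. At the end of a slot, the differences $Y_e-F_e$ sum to zero over at most $M+1$ arcs. Hence $|Y_e(t)-F_e(t)|\le M(h'+C)$. □

**Lemma 4.** *Suppose that the initial queues are at most $h'$, that $Z\ge-h'$ throughout, and that $Z\le0$ at the end of the interval. Suppose also that $|y_e[I]-f_e[I]|\le h'$ for all links and subintervals. Then the utility collected in the interval is at least $\sum_tv\cdot f(t)-O(h')$.*

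*Proof.* Let $t'$ be the last slot. By the Lindley recursion, the final queue at server $m$ is at most
$$h'+\max_s\Big(\sum_ny_{nm}[s+1,t']-c_m[s+1,t']\Big).$$
Replacing $y$ by $f$ changes this by $O(h')$. By (4), the expression in parentheses then equals
$$Z_m(t')-Z_m(s)-f_{0m}[s+1,t']\le2h'.$$
So all but $O(h')$ of the routed jobs are completed. □

**Proof of Theorem 1.** By Lemmas 1 and 3, Lemma 4 applies with $h'=O(1+h)$. Hence $U\ge\sum_tv\cdot f(t)-O(1+h)$. The transfers of DR have zero loss, so Lemma 2 and Proposition 1 give the theorem. □

## C PROOF OF THEOREM 2

Since $R=O(T)$ and $\Psi_T(\delta)\ge\ln2$, we may assume that $T$ exceeds a suitable constant.

**The good event.** Choose $n^*=O(\ln T)$ such that $2J\operatorname{rad}(n^*)<|v\cdot\zeta|$ for every cycle of nonzero value. Let $n_1=\lceil A_1\ln T\rceil$ for a large constant $A_1$. Let $j_v$ be the least $j\ge1$ with
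$$\min\{t_{j-1},\,t_{j-1}\rho_{j-1}\}\ge2n_1.$$
Then $t_{j_v}=\Theta(\ln T)$ and $\rho_{j_v}=\Theta(1)$. Let $\mathcal G$ be the event that both of the following hold.

- For every link $e$ and every $n\le CT$, the mean of the first $n$ utilities of $e$ is within $\operatorname{rad}(n)$ of $v_e$.
- Every dispatcher receives at least $Mn^*$ jobs in the $n_1$ slots after $t_{j_v-1}$. Every server offers at least $Nn^*$ tokens in the following $n_1$ slots.

Hoeffding's inequality and a union bound give $\mathbb P(\mathcal G^c)=O(1/T)$. So $\mathcal G^c$ contributes $O(1)$ to the regret.

On $\mathcal G$, only cycles of nonzero value are resolved, and their recorded signs are correct. Thus $v$ is consistent and refines every design. A cycle of nonzero value is resolved once each of its links has $n^*$ observations.

Cyclic scheduling controls the feedback delay. Suppose $n^*$ jobs have been sent on a link and none is discarded. After $Nn^*$ further tokens of its server, either the queue of the link has emptied or it has received $n^*$ tokens. In both cases the link has $n^*$ observations.

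Consequently, on $\mathcal G$, if stage $j_v-1$ is run, then from time $t_{j_v}$ on all cycles of nonzero value are resolved and $v\preceq\hat v$.

**Lemma 5.** *Suppose that $\mathcal G$ holds and the policy commits to $(\beta,\epsilon)$ at time $t_j$. Put $\ell=h(\beta,\epsilon)+\ln T$, and let $U'$ be the utility collected after $t_j$. There are nonincreasing feasible prices $p(t)=O(1)$, for $t>t_j$, with $\beta\cdot p(t)=OPT(\beta)$ and*
$$\sum_{t>t_j}b(t)\cdot p(t)-U'=O(\ell).$$

*Proof.* The test ensures that $(v,\beta)$ is conflict-free and $\epsilon\le g(\beta)/(3J^4)$.

If $j\ge j_v$, there is one epoch, and its design has the same cycle signs as $v$. By Proposition 4, it has the same optimal flows, best routes and suppliers. Theorem 1 then applies.

Now let $j<j_v$. Then $\epsilon\ge4\rho_{j_v}$ is bounded below by a constant. Any $n$ slots bring at least $\epsilon n-h(\beta,\epsilon)$ jobs or tokens at every node. The delay bound therefore gives:

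> (∗) Once every link of an unresolved cycle of nonzero value has been sent $n^*$ jobs in an epoch, that epoch ends within $O(\ell)$ slots.

There are $O(1)$ epochs. From $12J^4\rho_j\le g(\beta)\le C+2\rho_j$ we get $\epsilon\le C$ and $\|\beta\|\le2C$. Induction from the leaves gives $D_k^+(t)\le JC$, and the release rule gives $D_k^-(t)\le2JC$. So $f(t)=O(1)$.

*Epochs without a design.* The consistent vector $v$ is not a design, so some cycle of nonzero value is unresolved. Exploration sends $n^*$ jobs on every link within $O(\ell)$ slots. By (∗), the epoch lasts $O(\ell)$ slots.

*Epochs with the wrong essential arcs.* Let $\tilde E$ and $E$ be the essential arcs for the design and for $v$, both at $\beta$. Proposition 4(a) gives $E\subseteq\tilde E$. If $\tilde E\ne E$, the base flow of the design is not optimal for $v$. By the same proposition, $\tilde E$ contains an unresolved cycle of nonzero value. By Lemmas 1 and 3, each of its links receives $n^*$ jobs within $O(\ell)$ slots. Such an epoch also lasts $O(\ell)$ slots.

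*The remaining epochs.* Let the first epoch with $\tilde E=E$ begin in slot $t^\circ+1$. Then $t^\circ-t_j=O(\ell)$. If there is no such epoch, then $T-t_j=O(\ell)$ and a constant optimal price proves the lemma.

Later designs refine earlier ones. By Proposition 4, all designs after $t^\circ$ have the essential arcs and the supplier tree of $v$. Hence the workloads are never restarted after $t^\circ$, and Lemmas 1 and 2 apply to the whole interval $(t^\circ,T]$.

We next bound the loss term in Lemma 2. Epochs without a design contribute $O(\ell)$. In any other epoch, suppose a transfer $\tau$ of the design has positive loss. It averages a route $\chi'$ that is not best for $v$. By Proposition 4(a), it also averages a route $\chi$ that is best for $v$, and the two routes together contain an unresolved cycle $\zeta$ of nonzero value.

Every nonessential arc of $\zeta$ has $\tau_e$ bounded below by a constant, and all terms of (3) are nonnegative on it. Suppose the amount moved by $\tau$ in the epoch reaches $A_2\ell$, for a large constant $A_2$. By Lemma 3, the nonessential links of $\zeta$ have then received $n^*$ jobs each. Since the amount moved per slot is $O(1)$, the epoch has lasted $\Omega(A_2\ell)$ slots. By Lemmas 1 and 3, the essential links have also received $n^*$ jobs each. By (∗), the total amount moved by $\tau$ in the epoch is $O(\ell)$. The whole loss term is therefore $O(\ell)$.

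Finally, apply Lemma 3 in each epoch with a design, and the bound $f(t)=O(1)$ in the others. This gives $|y_e[I]-f_e[I]|=O(\ell)$ on $(t^\circ,T]$. The queues at $t^\circ$ are $O(\ell)$. Lemmas 2 and 4 give the claim on $(t^\circ,T]$, and we extend the prices constantly to the preceding $O(\ell)$ slots. □

Define
$$\Gamma_j=t_j\rho_j+h(b,\rho_j)+T\big(\|\hat b^j-b\|-\rho_j\big)^+.$$

**Lemma 6.** *We have $\mathbb P(\|\hat b^j-b\|>\rho_j)\le2J(t_j/T)^2$ and $(\mathbb E\,\Gamma_j^2)^{1/2}=O(t_j\rho_j)$.*

*Proof.* Write $n=t_j$, $\rho=\rho_j$ and $\Lambda=\ln(eT/n)=n\rho^2/C^2\ge1$. Hoeffding's inequality gives, for $x\ge0$,
$$\mathbb P(\|\hat b^j-b\|>\rho+x)\le2J(n/T)^2e^{-2nx^2/C^2}.$$
This proves the first claim. Integrating shows that the last term of $\Gamma_j$ has second moment $O(n)$, and $\sqrt n\le n\rho$.

Put $\xi(t)=b(t)-b$. For fixed $s$ and $i$, Hoeffding's lemma shows that
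$$\exp\Big(\frac{8\rho}{C^2}\big(\pm\xi_i[s+1,t]-\rho(t-s)\big)\Big)$$
is a supermartingale in $t$. Apply the maximal inequality at each of the at most $e^\Lambda$ multiples $s$ of $n$ in $[0,T]$. Outside an event of probability $2Je^{\Lambda-8x\Lambda}$,
$$\|\xi[s+1,t]\|\le\rho(t-s)+xn\rho$$
for all these $s$ and all $t\ge s$.

Any interval is the difference of two intervals of this form, the shorter of length less than $n$. Hence, for $x\ge1$,
$$\mathbb P\big(h(b,\rho)>2(1+x)n\rho\big)\le2Je^{-7x}.\qquad\square$$

Call an index $j$ *clear* if some $\beta$ has $\|\beta-b\|\le\rho_j$ and $g(\beta)\ge12J^4\rho_j$.

**Lemma 7.** *There is $j_0$, depending only on $J$, such that any $j_0$ consecutive indices with $\rho_j<b_{\min}$ include a clear one.*

*Proof.* There are finitely many families $\mathcal F$ of subsets of $\mathcal V$. Hence there is $\kappa\ge1$, depending only on $J$, such that every vector $z$ is within $\kappa\max_{S\in\mathcal F}|z_S|$ of the subspace $\{\beta:\beta_S=0\text{ for all }S\in\mathcal F\}$.

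Suppose that no $|b_S|$ lies in the interval $(\rho_j/\kappa,\,13J^4\rho_j)$. Take $\mathcal F=\{S:|b_S|\le\rho_j/\kappa\}$. This gives a vector $\beta$ within $\rho_j$ of $b$ whose sums vanish on $\mathcal F$. Every other set has $|\beta_S|\ge(13J^4-J)\rho_j$. So $j$ is clear.

The radii satisfy $1/2\le\rho_{j+1}/\rho_j\le2^{-1/2}$. Each of the $2^J$ numbers $|b_S|$ therefore lies in the excluded interval for a bounded number of indices. □

**Proof of Theorem 2.** Let $\hat\jmath$ be the index at which the policy commits, or the last index if it never does. We first show that on $\mathcal G$,
$$H-U\le O(\ln T)+O\Big(\sum_{j\le\hat\jmath}\Gamma_j\Big).\tag{7}$$
Note that $\Gamma_j\ge1$ and $t_j\|\hat b^j-b\|\le\Gamma_j$. Also $\|b[I]-|I|b\|\le2\Gamma_j$ whenever $|I|\le2t_j$.

The stages before $j_v$ have total length $O(\ln T)$. In a stage $j\ge j_v$ we have $v\preceq\hat v$, so $v\cdot\hat r=OPT(\hat b^j)$ by Proposition 4(a). The plan of the stage satisfies (4) with $Z=0$, and $f_e[I]\ge-3\Gamma_j$. Exploration takes $O(\Gamma_j)$ slots and leaves queues of size $O(\Gamma_j)$. By Lemmas 3 and 4, the stage collects at least its length times $OPT(b)$, minus $O(\Gamma_j)$.

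If the policy never commits, a constant optimal price in Proposition 1 gives $H\le T\cdot OPT(b)+O(\Gamma_{\hat\jmath})$, and (7) follows.

If it commits at $j=\hat\jmath$, extend the prices of Lemma 5 constantly to the first $t_j$ slots. Those slots contribute
$$t_j\,\hat b^j\cdot p(t_j+1)\le t_jOPT(\beta)+O(t_j\rho_j)\le t_jOPT(b)+O(\Gamma_j)$$
to the bound of Proposition 1. Since $\|\beta-b\|\le3\rho_j+(\|\hat b^j-b\|-\rho_j)^+$, we have $h(\beta,4\rho_j)\le\Gamma_j$. Lemma 5 now gives (7).

Let $j^*$ be the first clear index $j\ge j_v$ with $\rho_j<\min\{\delta,b_{\min}\}$, or the last index if there is none. This index is deterministic. By Lemma 7,
$$\rho_{j^*}\ge2^{-j_0}\min\{\rho_{j_v},\delta,b_{\min}\}\ge c\,\delta$$
for a constant $c\in(0,1]$.

Let $\mathcal D=\{\|\hat b^{j^*}-b\|>\rho_{j^*}\}$. We claim that $\hat\jmath\le j^*$ on $\mathcal G\setminus\mathcal D$. This is trivial if $j^*$ is the last index. Otherwise, the vector $\beta$ that makes $j^*$ clear is a rate vector outside $\mathcal B(v)$ and within $2\rho_{j^*}$ of $\hat b^{j^*}$. If the policy has not committed before $t_{j^*}$, every consistent vector refines $v$ at that time. So $\beta$ passes the test.

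Since $t_{j-i}\rho_{j-i}\le2^{-i/2}\sqrt{1+i}\;t_j\rho_j$, we have $\sum_{i\le j}t_i\rho_i=O(t_j\rho_j)$. In particular, the sum over all indices is $O(\sqrt T)$. By (7), Lemma 6 and the Cauchy–Schwarz inequality,
$$R\le O(\ln T)+O(t_{j^*}\rho_{j^*})+\sqrt{\mathbb P(\mathcal D)}\;O(\sqrt T)=O(\ln T+t_{j^*}\rho_{j^*}).$$

Finally, $\rho_j\sqrt T\ge\sqrt{T/t_j}$ and $(1+x)^4\ge ex^2$ for $x\ge0$. Hence
$$t_j\rho_j=\frac{C^2\ln(eT/t_j)}{\rho_j}\le4C^2\,\Psi_T(\rho_j).$$
The function $\Psi_T$ is decreasing, so $\Psi_T(\rho_{j^*})\le\Psi_T(c\delta)\le\Psi_T(\delta)/c$. Also $\ln T\le2\Psi_T(1)\le2\Psi_T(\delta)$. This proves the theorem. □

## D PROOF OF THEOREM 3

Let $z_0$ be a large absolute constant and let $T\ge T_0=4z_0^2$. Put
$$\theta=\max\{2\delta,\,z_0/\sqrt T\}\le\tfrac12,\qquad z=\theta\sqrt T\ge z_0.$$
In the N-network, take $c_1(t)=a_2(t)=1$. Let $a_1(t)\in\{0,2\}$ and $c_2(t)\in\{1,2\}$ be independent, each with mean $1+\theta$.

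Two critical pools can only be $\{u_1,s_1\}$ and $\{u_2,s_2\}$. So every vector in $\mathcal B(v)$ has $\lambda_1=\mu_1$, and the margin is at least $\theta/2\ge\delta$.

It suffices to prove $R\ge c'(\ln z)/\theta$. If $\theta=2\delta$, this is at least $c'\Psi_T(\delta)/2$. Otherwise it is a constant times $\sqrt T$, and $\sqrt T\ge\Psi_T(\delta)$.

**Reduction to unused tokens.** Define
$$X_1(t)=\sum_{s\le t}(a_1(s)-1),\qquad V(t)=\sum_{s\le t}(c_2(s)-1),\qquad X=X_1-V.$$
The walk $X_1$ is simple with drift $\theta$. The walk $X$ has mean zero, steps in $\{-2,-1,0,1\}$, and step variance in $[3/4,2]$. Let $m_1(t)$ and $m(t)$ be the maxima of $-X_1$ and $-X$ over $[0,t]$.

In hindsight, serve every job of $u_2$ on arrival. The jobs of $u_1$ can cover $T-m_1(T)$ tokens of $s_1$. They can cover $T+V(T)-m(T)$ of all the remaining tokens. Augmenting paths never uncover a token, so a single matching attains both counts. Therefore
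$$H\ge4T+V(T)-m_1(T)-m(T).$$

For a given policy, let $L_1(t)$ count the unused tokens of $s_1$ through slot $t$, and let $L(t)$ count all unused tokens. The *backlog*, meaning the number of jobs that have arrived but are not completed, is $X(t)+L(t)\ge0$. Hence $L(T)\ge m(T)$.

Count every completion once, and completions on the two links of utility 2 a second time. This gives $U\le(2T+V(T)-L(T))+(T-L_1(T))+T$. Thus
$$H-U\ge L_1(T)+\big(L(T)-m(T)\big)-m_1(T).\tag{8}$$
The walk $X_1$ ever falls by $k$ with probability $q^k$, where $q=(1-\theta)/(1+\theta)\ge e^{-3\theta}$. In particular, $\mathbb E\,m_1(T)\le1/(2\theta)$.

**The cost at each level.** Let $S=\lfloor\ln z/(18\theta)\rfloor$. For large $z_0$,
$$1\le S\le\sqrt T,\qquad S\ge\frac{\ln z}{36\theta},\qquad\frac{6S}{\theta}\le\frac T2,\qquad q^{3S}\ge z^{-1/2}\ge\frac S{\sqrt T}.$$
Extend the walks beyond $T$. For $j\ge0$, let $\tau_j$ be the first time at which $X\le-17jS$. Then $X(\tau_j)\ge-17jS-1$. Condition on the history through $\tau_j$, on the event $\tau_j\le T/2$.

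*Case 1: the backlog is at least $2S$.* By optional stopping, $X$ rises by $\lceil2\sqrt T\rceil$ before falling by $S$ with probability at least $S/(4\sqrt T)$. By Kolmogorov's inequality, it then stays above $X(\tau_j)$ for $T$ more slots with probability at least $1/2$.

On this event, $m(T)<S-X(\tau_j)$, while $L(T)\ge L(\tau_j)\ge2S-X(\tau_j)$. So $L(T)-m(T)\ge S$. Also $\tau_{j+1}>T$, so this event occurs for at most one $j$.

*Case 2: the backlog is less than $2S$.* The walk $X_1$ falls by $3S$ with probability $q^{3S}$. Conditioned on doing so, it is until then a simple walk with drift $-\theta$, and the mean duration is $3S/\theta$. By Markov's inequality, the fall occurs within $6S/\theta$ slots with probability at least $q^{3S}/2$. Independently, $V$ grows by at most $12S$ in those slots with probability at least $1/2$.

On the intersection, $X$ drops by at most $15S$ up to the end of the fall. So the fall ends before $\tau_{j+1}$ and by $T$. During the fall, $s_1$ offers $3S$ more tokens than $u_1$ receives jobs. Hence $L_1$ grows by at least $S$ within $(\tau_j,\min\{\tau_{j+1},T\}]$.

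**Summation.** In both cases, with conditional probability at least $S/(8\sqrt T)$, level $j$ contributes $S$ to the first two terms of (8). Contributions of different levels do not overlap.

The number of levels with $\tau_j\le T/2$ is at least $m(n)/(17S)$, where $n=\lfloor T/2\rfloor$. By Hölder's inequality,
$$\mathbb E\,m(n)\ge\tfrac12\mathbb E|X(n)|\ge\frac{(\mathbb EX(n)^2)^{3/2}}{2(\mathbb EX(n)^4)^{1/2}}\ge c''\sqrt T$$
for an absolute constant $c''>0$. Therefore
$$R\ge\frac{c''S}{136}-\frac1{2\theta}\ge\frac{c'\ln z}{\theta}$$
once $z_0$ is large enough. □

## E PROOF OF PROPOSITION 6

Here constants may depend on the whole instance. Let pool $k$ have suppliers $l_1\ne l_2$. Choose nodes $i_1\in P_{l_1}$, $i_2\in P_{l_2}$ and $i\in P_k$, taking node $0$ for pool $0$.

**Two prices.** For $\alpha\in\{1,2\}$, put $p^\alpha_j=\phi(i_\alpha,0)-\phi(i_\alpha,j)$. By (6), an arc $e=(j,j')$ has slack
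$$w_e(p^\alpha)=\big(d(i_\alpha,j)+d(j,j')-d(i_\alpha,j')\big)+\big(\phi(j,j')-v_e\big)\ge0,$$
which vanishes on $E$. By (1), a best route $\chi^\alpha$ from $i_\alpha$ to $i$ has $w(p^\alpha)\cdot\chi^\alpha=0$.

Since $l_\alpha$ is a supplier, an arc entering $P_k$ from a pool other than $l_\alpha$ has positive slack under $p^\alpha$. So there is $\kappa>0$ such that every arc entering $P_k$ has $w_e(p^1)+w_e(p^2)\ge\kappa$.

**Two futures.** Put $n=\lfloor T/3\rfloor$, and split the first $3n$ slots into three blocks of length $n$. Let $\sqrt n\,z^\alpha(t)$ equal

- $\mathbf 1_{i_1}+\mathbf 1_{i_2}$ in the first block,
- $-\mathbf 1_i$ in the second block,
- $-\mathbf 1_{i_{3-\alpha}}$ in the third block,

and zero afterwards. Fix a small $\eta\in(0,1/(2J))$.

Let $\mathcal E$ be the event that all partial sums of $b(t)-b-z^\alpha(t)$ through slot $2n$ have norm at most $\eta\sqrt n$. It does not depend on $\alpha$. Let $\mathcal E_\alpha$ be the corresponding event for the partial sums from slot $2n+1$ to $T$. By Donsker's theorem and the full support of Wiener measure, all three events have probability at least some $c_\eta>0$ for large $T$.

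**The benchmark.** Let $r$ be as in Proposition 2(a). Put $f(t)=r+\chi^\alpha/\sqrt n$ in the second block and $f(t)=r$ elsewhere. For large $T$, $f(t)\ge0$. Put $Z(t)=\sum_{s\le t}(b(s)-\partial f(s))$.

On $\mathcal E\cap\mathcal E_\alpha$, we have $Z(t)\ge-2\eta\sqrt n$ coordinatewise and $\|Z(T)\|\le2\eta\sqrt n$. For the minimizing prices of Proposition 1, identity (1) and summation by parts give
$$H\ge v\cdot f[1,T]+\sum_{t<T}Z(t)\cdot\big(p(t)-p(t+1)\big)+Z(T)\cdot p(T)\ge v\cdot f[1,T]-O(\eta\sqrt n).$$
Since $w(p^\alpha)\cdot f(t)=0$, it follows that $H\ge p^\alpha\cdot b[1,T]-O(\eta\sqrt n)$. The implied constants do not depend on $\eta$.

**The policy.** Let $G(t)$ record, through slot $t$, the completions on links, the unused tokens on idleness arcs, and the uncompleted jobs on discard arcs. Then $G(t)\ge0$ and $\partial G(t)=b[1,t]$. By (1),
$$U=p^\alpha\cdot b[1,T]-w(p^\alpha)\cdot G(T).$$
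Arcs entering $P_k$ end at servers, so $G$ is nondecreasing on them. On $\mathcal E\cap\mathcal E_\alpha$ we therefore have
$$H-U\ge\Phi_\alpha-O(\eta\sqrt n),\qquad\Phi_\alpha=\sum_{e\text{ entering }P_k}w_e(p^\alpha)\,G_e(2n).$$

On $\mathcal E$, the flow of $G(2n)$ into $P_k$ is at least $-b_{P_k}[1,2n]\ge\sqrt n/2$. Hence $\Phi_\alpha\ge\kappa\sqrt n/4$ for some $\alpha$. This $\alpha$ is determined by the history through slot $2n$, and $\mathcal E_1$ and $\mathcal E_2$ are independent of that history.

Choose $\eta$ so that the error term is at most $\kappa\sqrt n/8$. Since $H\ge U$ on every sample path, $R\ge c_\eta^2\,\kappa\sqrt n/8$. □
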